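# Solution of a Matrix Riccati Equation with Few Evaluations of a Completely Positive Operator

Claude

*Autonomous unpublished manuscript*

We study the Riccati equation of stochastic control when the noise operator $\Pi$ is completely positive and is accessible only through evaluations of $\Pi$ and its adjoint. For matrices of order $n$, assembling $\Pi$ takes $n^2$ evaluations. Deterministic coordinate-free methods, such as the Lyapunov iteration, can need on the order of $\min\{n,\epsilon^{-1/2}\}$ evaluations to reach residual $\epsilon$. We show that, for bounded data and a uniformly stabilizing initial matrix, a randomized method needs only $O(\epsilon^{-\gamma}\log^{c(\gamma)}2n)$ evaluations, for every $\gamma>0$. The bound holds even when the derivative at the maximal solution is singular. The main step is to show that a completely positive operator can be approximated in norm, to any fixed relative accuracy, from polylogarithmically many evaluations. Only evaluations are counted, not arithmetic operations.

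## 1. Introduction

We write $\mathcal H$ for the real Hilbert space of Hermitian matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}(XY)$ and the semidefinite order. The spectral and Frobenius norms of a matrix are $\|X\|$ and $\|X\|_F$. For a linear operator $T$ on $\mathcal H$, the norms they induce are $\|T\|$ and $|T|$, respectively; these differ by a factor of at most $\sqrt n$. The adjoint, trace and spectral radius of $T$ are $T^*$, $\operatorname{Tr}T$ and $\rho(T)$. The complex linear extension of $T$ to $\mathbb C^{n\times n}$ has the same norm $|T|$. We put $\ell=\lceil\log_2 2n\rceil$, and $O(1)$ in an exponent is an absolute constant.

The operator $T$ is *positive* if it preserves semidefiniteness, in which case $\|T\|=\|T(I)\|$. It is *completely positive* if it has the form $T(X)=\sum_jB_jXB_j^*$.

Our subject is the equation

$$\mathcal R(X)=A^*X+XA+\Pi(X)+C-XDX=0 \tag{1.1}$$

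of Wonham [18], where $C,D\in\mathcal H$, $D\ge0$, and $\Pi$ is positive. For a linear system with multiplicative white noise, $\Pi$ is completely positive. The derivative of $\mathcal R$ at $X$ is $\mathcal R'_X=\mathcal L_X+\Pi$, where

$$\mathcal L_X(H)=(A-DX)^*H+H(A-DX).$$

We call $X$ *stabilizing* if all eigenvalues of $\mathcal R'_X$ have negative real parts, and then write $\mathcal G_X=-(\mathcal R'_X)^{-1}$. The following facts are taken from Damm and Hinrichsen [10]; see also [12, Theorems 1.3, 2.5 and 2.6].

**Theorem 1.1.** *Let $\Pi$ be positive.*

1. *If $X$ is stabilizing, then $A-DX$ is stable, $\rho(\mathcal L_X^{-1}\Pi)<1$, and $\mathcal G_X$ is positive.*
2. *If $\beta$ is the largest real part of an eigenvalue of $\mathcal R'_X$, then $(\mathcal R'_X)^*(V)=\beta V$ for some nonzero $V\ge0$.*
3. *If $\mathcal R(\hat X)\ge0$ and a stabilizing matrix exists, then* (1.1) *has a maximal solution $X_+$, and $X_+\ge\hat X$.*

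A Newton step for (1.1) requires the inversion of $\mathcal L_X+\Pi$. To avoid this, Guo [12] introduced the iteration

$$X_{k+1}=X_k-\mathcal L_{X_k}^{-1}\mathcal R(X_k), \tag{1.2}$$

in which $\Pi$ is merely evaluated, once per step. He bounded its convergence factor by $\rho(\mathcal L_{X_+}^{-1}\Pi)$ when $X_+$ is stabilizing. He also showed that convergence can be sublinear when $\mathcal R'_{X_+}$ is singular, and recommended a return to Newton's method in that case. Later work includes Krylov methods for the Newton equation [9], fixed-point iterations that solve a deterministic Riccati equation in each step [14], and constructions based on the individual noise matrices [13].

This raises a basic question. How many evaluations of $\Pi$ are needed to solve (1.1), particularly at or near the singular case?

To make the question precise, we give a method the matrices $A,C,D$ and an initial matrix $X_0$. It may request $\Pi(H)$ or $\Pi^*(H)$ for any $H\in\mathcal H$, and each request is one *evaluation*. All other computations are exact and are not counted. For $\kappa\ge2$, define

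$$N(n,\kappa)=L\cdot2^{\sqrt{\log_2\kappa\,\log_2L}},\qquad L=\log_2(2n\kappa).$$

For every $\gamma>0$, any fixed power of $N(n,\kappa)$ is at most $c\,\kappa^\gamma\ell^{\,c}$, with $c$ independent of $n$ and $\kappa$. Our main result is the following.

**Theorem 1.2.** *Let $\Pi$ be completely positive, let $X_0$ be stabilizing, and suppose that $\mathcal R(\hat X)\ge0$ for some $\hat X$, which need not be known. Let $\mu\ge2$ be a given upper bound for*

$$\|A\|,\quad\|C\|,\quad\|D\|,\quad\|\Pi\|,\quad\|X_0\|,\quad\|\mathcal G_{X_0}\|,\quad\|\hat X\|.$$

*For $\epsilon,\theta\in(0,1)$, there is a randomized method that makes $(N(n,\mu/\epsilon)/\theta)^{O(1)}$ evaluations and, with probability at least $1-\theta$, returns a stabilizing matrix $X$ such that*

$$X\ge X_+,\qquad-\epsilon I\le\mathcal R(X)\le0.$$

Nothing is assumed about $\mathcal R'_{X_+}$, which may be singular with any Jordan structure. The number of noise terms is also unrestricted. If $\theta$ is fixed and $\mu/\epsilon$ is bounded by a power of $n$, the method makes $n^{o(1)}$ evaluations. In Section 5 we show that deterministic coordinate-free methods, including (1.2), can need on the order of $\min\{n,\epsilon^{-1/2}\}$ evaluations with $\mu=2$.

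The proof rests on a property of completely positive operators that is of independent interest.

**Theorem 1.3.** *Let $T$ be completely positive with $|T|\le1$, and let $0<\delta\le1/2$. There is a randomized method that makes $(\ell/\delta)^{O(1)}$ evaluations of $T$ and $T^*$ and returns an explicit operator $\hat T$ such that $|T-\hat T|\le\delta$ with probability at least $1-\delta$.*

From this we obtain a solver for $(I-\Phi)(Y)=H$ with $\Phi$ completely positive and $\rho(\Phi)<1$. Its number of evaluations is polylogarithmic in $n$ times an arbitrarily small power of $\|(I-\Phi)^{-1}\|$. For general linear systems, in contrast, Dereziński, Epperly and Meyer [11] proved a worst-case lower bound proportional to the condition number, even with randomization and access to the transpose.

The closest upper bounds we know are those of Jambulapati et al. [15]. They recover preconditioners from matrix-vector products for symmetric matrices, such as graph Laplacians, that are approximated by nonnegative combinations of a known finite family of semidefinite matrices. Our operators need not be symmetric, and their cone is not finitely generated.

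Two limitations should be noted. Complete positivity is a stronger assumption than the positivity used in [12]. Also, our exponents are large and the uncounted work includes convex problems with matrices of order $n^2$, so we claim no saving in arithmetic operations.

## 2. Approximation of a completely positive operator

We prove Theorem 1.3 in two stages. First we split $\mathbb C^n$ into at most $\ell$ subspaces such that $T$ is approximately known on each diagonal block. Then we use complete positivity to show that a few more evaluations suffice for the other blocks.

For an orthogonal projector $Q$, let $[Q]$ denote the orthogonal projector $X\mapsto QXQ$ on $\mathcal H$. When an element must be selected from a compact convex set, we take the one of least Euclidean norm. If a step cannot be carried out because an earlier random step failed, the method stops.

Fix an orthogonal projector $P$ of rank $r\ge1$. Given an operator $E$ and a number $\nu>0$, we call $W\in\mathcal H$ a *witness* if

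$$W=PWP,\qquad\|W\|\le1,\qquad\|E(W)\|_F^2\ge\nu r.$$

If there is no witness, the noncommutative little Grothendieck inequality (see [16]) shows that $E$ is small on a large diagonal block. We need to find such a block with few evaluations.

**Lemma 2.1.** *Let $0<\delta\le1/2$. There are a number $\nu=\nu(n,\delta)\ge(\delta/\ell)^{O(1)}$ and a randomized search with the following properties. For any $E$ with $|E|\le1$, the search makes $(\ell/\delta)^{O(1)}$ evaluations of $E$ and $E^*$. It returns an orthogonal projector $Q\le P$ and possibly a witness. If the probability of returning a witness is at most $\nu$, then*

$$\operatorname{rank}(P-Q)\le r/2,\qquad|E[Q]|\le\delta/2$$

*with probability at least $1-2\delta/3$.*

Proof. Put $a=\delta^2/12$ and $u_t=n^2(1-a^2/4)^t$. Let $t_*$ be the first index with $u_{t_*}\le4n^2a^{4\ell}$, and set

$$K=6t_*/\delta,\qquad\nu=a^2/(16K),\qquad\tau_t=(Ku_t/r)^{1/2}.$$

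Start with $Q_0=P$. For $0\le t<t_*$, draw a fresh standard Gaussian element $G$ of $\mathcal H$ and compute

$$Z=\mathcal S_t^{\ell}(G),\qquad\text{where }\ \mathcal S_t=[Q_t]E^*E[Q_t].$$

Let $F$ be the spectral projector of $Z$ for the eigenvalues outside $[-\tau_t,\tau_t]$, and put $Q_{t+1}=Q_t-F$. Define

$$\phi(x)=\max\{-\tau_t,\min\{x,\tau_t\}\},\qquad f(x)=x-\phi(x),$$

and test whether $\phi(Z)/\tau_t$ is a witness. After all $t_*$ steps, return $Q=Q_{t_*}$ and the first witness found, if any. The number of evaluations is $O(\ell t_*)=(\ell/\delta)^{O(1)}$.

Let $m_t=\operatorname{Tr}\mathcal S_t^{2\ell}$. We first show that

$$\mathbb E\|f(Z)\|_F^2\le\mathbb E(m_t-m_{t+1}). \tag{2.1}$$

Condition on $Q_t$. The map $G\mapsto f(Z)$ is odd and Lipschitz. Almost surely, $\pm\tau_t$ are not eigenvalues of $Z$. In an eigenbasis of $Z$, the derivative $Df(Z)$ then multiplies each entry by a divided difference of $f$. These divided differences lie in $[0,1]$ and vanish when both eigenvalues are in $(-\tau_t,\tau_t)$. Hence, for $H=Q_tHQ_t$,

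$$\|Df(Z)(H)\|_F^2\le\|H\|_F^2-\|Q_{t+1}HQ_{t+1}\|_F^2.$$

The Gaussian Poincaré inequality $\operatorname{Var}h(G)\le\mathbb E\|\nabla h(G)\|^2$ (see [6]), applied to each coordinate of $f(Z)$, gives

$$\mathbb E\|f(Z)\|_F^2\le m_t-\mathbb E\operatorname{Tr}([Q_{t+1}]\mathcal S_t^{2\ell}).$$

Now $\mathcal S_{t+1}$ is the compression of $\mathcal S_t$ to the range of $[Q_{t+1}]$. Jensen's inequality in an eigenbasis of this compression gives $m_{t+1}\le\operatorname{Tr}([Q_{t+1}]\mathcal S_t^{2\ell})$. This proves (2.1).

Assume that a witness is returned with probability at most $\nu$. Since $\|E(\phi(Z))\|_F^2\le r\tau_t^2$ always holds,

$$\mathbb E\|E(\phi(Z))\|_F^2\le2\nu r\tau_t^2=a^2u_t/8.$$

For $x\ge0$ we have $x^{2\ell+1}\ge a^2(x^{2\ell}-a^{4\ell})$. So, for $t<t_*$,

$$\mathbb E\|E(Z)\|_F^2=\mathbb E\operatorname{Tr}\mathcal S_t^{2\ell+1}\ge a^2(\mathbb Em_t-u_t/4).$$

We also have $\|E(Z)\|_F^2\le2\|E(\phi(Z))\|_F^2+2\|f(Z)\|_F^2$. Together with (2.1), these inequalities give

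$$\mathbb Em_{t+1}\le(1-a^2/2)\,\mathbb Em_t+a^2u_t/4.$$

Since $m_0\le n^2$, induction shows that $\mathbb Em_t\le u_t$ for $t\le t_*$.

The expected rank removed in step $t$ is at most $\mathbb Em_t/\tau_t^2\le r/K$. Moreover,

$$\mathbb E|E[Q]|\le(\mathbb Em_{t_*})^{1/(4\ell)}\le2a.$$

By Markov's inequality, each of the two conclusions fails with probability at most $\delta/3$. □

We next bound the number of witnesses by an entropy argument, as in the online learning of quantum states [1]. The Choi matrix of $S$ is $J(S)=\sum_{i,j}S(e_ie_j^*)\otimes e_ie_j^*$. It is positive semidefinite exactly when $S$ is completely positive (see [17]), and

$$\operatorname{tr}\big(J(S)(Y\otimes W^T)\big)=\operatorname{tr}(YS(W)).$$

For $\omega\ge0$ of trace one, let $h(\omega)=-\operatorname{tr}(\omega\log\omega)$. Write $\|\cdot\|_1$ for the trace norm. The quantum Pinsker inequality [17] states that $\operatorname{tr}\,\omega(\log\omega-\log\bar\omega)\ge\frac12\|\omega-\bar\omega\|_1^2$. Applying it to $\omega$ and to $\omega'$, with $\bar\omega$ their mean, gives

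$$h\Big(\frac{\omega+\omega'}2\Big)\ge\frac{h(\omega)+h(\omega')}2+\frac18\|\omega-\omega'\|_1^2. \tag{2.2}$$

**Lemma 2.2.** *Let $T$ and $\delta$ be as in Theorem* 1.3. *With $(\ell/\delta)^{O(1)}$ evaluations one can find an orthogonal projector $Q\le P$ and an operator $S$ such that, with probability at least $1-\delta$,*

$$\operatorname{rank}(P-Q)\le r/2,\qquad|(T-S)[Q]|\le\delta.$$

Proof. Evaluate $\sigma=T(P)$, and note that $\|\sigma\|_F^2\le r$. If $\sigma=0$, then $T[P]=0$, and we take $Q=P$, $S=0$. Otherwise, consider the completely positive operators $S$ with

$$S=S[P],\qquad|S|\le1,\qquad S(P)=\sigma$$

that agree with $T$ on all witnesses found so far. They form a compact convex set containing $T[P]$. For each of them,

$$\omega(S)=\|\sigma\|_F^{-2}(\sigma^{1/2}\otimes I)J(S)(\sigma^{1/2}\otimes I)$$

is positive semidefinite with trace one. A *round* consists of choosing $S$ to maximize $h(\omega(S))$ and running the search of Lemma 2.1 for $E=(T-S)/2$.

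Suppose that a round finds a witness $W$, and let $S'$ be the next maximizer. Then $Y=(S'-S)(W)$ satisfies $\|Y\|_F^2\ge4\nu r$. From $-P\le W\le P$ we get $-2\sigma\le Y\le2\sigma$. Thus $Y=\sigma^{1/2}Y_0\sigma^{1/2}$ with $\|Y_0\|\le2$, and

$$\operatorname{tr}\big((\omega(S')-\omega(S))(Y_0\otimes W^T)\big)=\|Y\|_F^2/\|\sigma\|_F^2\ge4\nu.$$

So $\|\omega(S')-\omega(S)\|_1\ge2\nu$. The operator $(S+S')/2$ was admissible when $S$ was chosen. By (2.2), the maximal entropy therefore drops by at least $\nu^2$. The entropy lies in $[0,2\log n]$, so at most $2\ell/\nu^2$ rounds find a witness.

Perform $\lceil6\ell/(\nu^3\delta)\rceil$ rounds, and return the pair $(Q,S)$ of a round chosen uniformly at random. Let $\pi_j$ be the probability that round $j$ finds a witness, conditional on the earlier rounds. Since $\sum_j\mathbb E\pi_j\le2\ell/\nu^2$, the chosen round has $\pi_j>\nu$ with probability at most $\delta/3$. The result now follows from Lemma 2.1. □

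The second stage uses a decomposition of the kind introduced by Cadilhac [7] for noncommutative Khintchine inequalities. We include its short proof.

**Lemma 2.3.** *Let $Z_1,\dots,Z_d$ be rectangular matrices of the same size with $\sum\|Z_\alpha\|_F^2\le1$. Then $Z_\alpha=RW_\alpha+W_\alpha R'$ for some matrices satisfying*

$$R,R'\ge0,\qquad\|R\|_F,\|R'\|_F\le1,\qquad\sum W_\alpha W_\alpha^*\le I,\qquad\sum W_\alpha^*W_\alpha\le I.$$

Proof. Maximize $2\operatorname{Re}\sum\operatorname{tr}(Z_\alpha^*W_\alpha)$ subject to the last two inequalities. The problem is convex, its feasible set is compact, and zero is strictly feasible. Hence there are Lagrange multipliers $R,R'\ge0$, and stationarity gives the decomposition. By complementary slackness, $\sum\|RW_\alpha\|_F^2=\|R\|_F^2$ and $\sum\|W_\alpha R'\|_F^2=\|R'\|_F^2$. The cross terms $\operatorname{tr}(W_\alpha^*RW_\alpha R')$ are nonnegative, so $\|R\|_F^2+\|R'\|_F^2\le1$. □

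**Lemma 2.4.** *Let $I=\sum_aQ_a$ be a sum of at most $\ell$ mutually orthogonal projectors. Let $\mathcal K$ be a nonempty set of completely positive operators such that $|S|\le1$ and $|(S-S')[Q_a]|\le2\delta$ for all $S,S'\in\mathcal K$ and all $a$. Let $(Y,Z)$ be a centered Gaussian element of $\mathcal H\times\mathcal H$ with $\mathbb E\|Y\|_F^2\le1$ and $\mathbb E\|Z\|_F^2\le1$. For $k\ge\delta^{-2}$ independent copies $(Y_i,Z_i)$,*

$$\mathbb E\sup_{S\in\mathcal K}\Big|\frac1k\sum_{i=1}^k\langle Y_i,S(Z_i)\rangle-\mathbb E\langle Y,S(Z)\rangle\Big|\le12\,\ell^2\sqrt\delta.$$

Proof. By symmetrization, the left side is at most

$$2\,\mathbb E\sup_S\Big|\frac1k\sum_i\varepsilon_i\langle Y_i,S(Z_i)\rangle\Big|,$$

where the $\varepsilon_i$ are independent random signs. Expand $Q_aZQ_b$ in independent real standard Gaussian variables and apply Lemma 2.3 to the coefficients. This gives $Q_aZQ_b=RW+WR'$, where $W=Q_aWQ_b$ is centered Gaussian with $\mathbb EWW^*\le I$ and $\mathbb EW^*W\le I$. Taking adjoints turns $WR'$ into a term of the same type as $RW$. There are at most $2\ell^2$ such terms, so it suffices to prove

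$$\mathbb E\sup_S|\Gamma(S)|\le3\sqrt\delta,\qquad\Gamma(S)=\frac1k\sum_i\varepsilon_i\operatorname{tr}(Y_iS(RW_i)),$$

where $W_i$ is the copy of $W$ belonging to $Z_i$.

Put $\Sigma=(k^{-1}\sum_iY_i^2)^{1/2}$, with negative powers taken on its range. Write $S(X)=\sum_\alpha B_\alpha XB_\alpha^*$. Then

$$\Gamma(S)=\sum_\alpha\operatorname{tr}\Big(\Sigma^{1/2}B_\alpha R^{1/2}\cdot\frac1k\sum_i\varepsilon_iR^{1/2}W_iB_\alpha^*Y_i\Sigma^{-1/2}\Big).$$

The Cauchy–Schwarz inequality gives

$$|\Gamma(S)|^2\le\operatorname{tr}(\Sigma S(R))\,q(S)\le\|\Sigma\|_F\,q(S), \tag{2.3}$$

where

$$q(S)=\frac1{k^2}\sum_{i,j}\varepsilon_i\varepsilon_j\operatorname{tr}\big(Y_i\Sigma^{-1}Y_j\,S(W_j^*RW_i)\big)\ge0.$$

Every matrix $W_j^*RW_i$ lies in the diagonal block of $Q_b$, on which the elements of $\mathcal K$ nearly agree.

Let $y_{ij}=\|Y_i\Sigma^{-1}Y_j\|_F$ and $w_{ij}=\|W_j^*RW_i\|_F$. The definition of $\Sigma$ gives

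$$\sum_{i,j}y_{ij}^2=k^2\|\Sigma\|_F^2,\qquad\mathbb E\|\Sigma\|_F^2\le1.$$

For $i\ne j$ we have $\mathbb Ew_{ij}^2=\operatorname{tr}\big((R\,\mathbb EWW^*)^2\big)\le1$. For any $H\in\mathcal H$,

$$|\mathbb E\operatorname{tr}(HW^*RW)|\le\big(\mathbb E\|WH\|_F^2\;\mathbb E\|RW\|_F^2\big)^{1/2}\le\|H\|_F,$$

so $\|\mathbb EW^*RW\|_F\le1$. The formula for Gaussian fourth moments now yields

$$\mathbb Ew_{ii}^2=\|\mathbb EW^*RW\|_F^2+\mathbb E\|W^*RW'\|_F^2+\mathbb E\operatorname{tr}\big((W^*RW')^2\big)\le3,$$

where $W'$ is an independent copy of $W$.

Fix $S_0\in\mathcal K$. Only the terms with $i=j$ contribute to $\mathbb Eq(S_0)$. Therefore, by Cauchy–Schwarz,

$$\mathbb E\sup_Sq(S)\le\frac1{k^2}\sum_i\mathbb E(y_{ii}w_{ii})+\frac{2\delta}{k^2}\sum_{i,j}\mathbb E(y_{ij}w_{ij})\le\sqrt3\,(k^{-1/2}+2\delta)\le9\delta.$$

The required bound follows from (2.3) and one more application of Cauchy–Schwarz. □

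We can now combine the two stages.

Proof of Theorem 1.3. Choose $\delta_1$ so that $\beta:=12\ell^2\sqrt{\delta_1}=\delta^3/64$. Apply Lemma 2.2 with accuracy $\delta_1$, first to $P=I$ and then repeatedly to the projector that remains. With probability at least $1-\ell\delta_1\ge1-\delta/2$, at most $\ell$ applications produce $I=\sum Q_a$ and operators $S^{(a)}$ such that $T$ belongs to

$$\mathcal K=\{S\text{ completely positive}:\ |S|\le1,\ \ |(S-S^{(a)})[Q_a]|\le\delta_1\text{ for all }a\}.$$

Condition on such an outcome.

Let $s=4\ell+2$, and let $|E|_s=(\operatorname{Tr}(E^*E)^{s/2})^{1/s}$ be the Schatten norm. Since $n^{2/s}\le2$, we have $|E|\le|E|_s\le2|E|$. The smoothness inequality

$$|E+\Delta|_s^2+|E-\Delta|_s^2\le2|E|_s^2+2(s-1)|\Delta|_s^2$$

of [4] shows that $x\mapsto|E+x\Delta|_s^2-(s-1)x^2|\Delta|_s^2$ is concave. Hence

$$|E+\Delta|_s^2\le|E|_s^2+2|E|_s^{2-s}\operatorname{Tr}\big((E^*E)^{2\ell}E^*\Delta\big)+s|\Delta|_s^2, \tag{2.4}$$

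where the middle term is omitted if $E=0$.

Suppose that $S_1,\dots,S_t\in\mathcal K$ have been chosen, and put $E=E_t=\sum_{i\le t}(T-S_i)$. Compute $\lceil\delta_1^{-2}\rceil$ independent copies of $Z=(E^*E)^\ell(G)$, with $G$ standard Gaussian. Choose $S_{t+1}\in\mathcal K$ to agree with $T$ on these matrices.

For $Y=E(Z)$ and any fixed $\Delta$, the trace in (2.4) equals $\mathbb E\langle Y,\Delta(Z)\rangle$. Also $\mathbb E\|Y\|_F^2=|E|_s^s$, and $\mathbb E\|Z\|_F^2\le4|E|_s^{s-2}$ by Hölder's inequality. The empirical means in Lemma 2.4 coincide for $T$ and $S_{t+1}$. After normalizing $Y$ and $Z$, that lemma gives, conditionally on $E$,

$$\mathbb E\big|\operatorname{Tr}\big((E^*E)^{2\ell}E^*(T-S_{t+1})\big)\big|\le4\beta|E|_s^{s-1}.$$

Since $|T-S_{t+1}|_s\le4$ and $|E_t|_s\le4t$, we obtain

$$\mathbb E|E_{t+1}|_s^2\le\mathbb E|E_t|_s^2+32\beta t+16s.$$

Take $t=\lceil64s/\delta^3\rceil$ and $\hat T=t^{-1}\sum_{i\le t}S_i$. Then

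$$\mathbb E|T-\hat T|^2\le16\beta+16s/t\le\delta^3/2.$$

Thus $|T-\hat T|>\delta$ with conditional probability at most $\delta/2$. The total number of evaluations is $(\ell/\delta)^{O(1)}$. □

**Remark 2.5.** Theorem 1.3 fails for operators that are only positive. By the Dvoretzky–Milman theorem (see [3, Chapter 7]), there is a constant $c\ge1$ such that, for large $n$, some space $\mathcal V$ of traceless Hermitian matrices has dimension at least $n/c$ and satisfies $\|H\|\le c\|H\|_F/\sqrt n$ for $H\in\mathcal V$. Let $P_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$. For $X\ge0$ we have $\|P_{\mathcal V}X\|_F\le c\operatorname{tr}X/\sqrt n$. So, for any orthogonal map $O$ of $\mathcal V$, the operator

$$T(X)=n^{-1}(\operatorname{tr}X)I+c^{-2}OP_{\mathcal V}X$$

is positive and has $|T|=1$. If $O$ is uniformly distributed, fewer than $\dim\mathcal V$ evaluations leave its sign undetermined on a nonzero subspace. An error below $c^{-2}$ then has probability at most $1/2$.

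## 3. Solution of linear equations

Theorem 1.3 is useful only at modest accuracy, so we apply it to a sequence of resolvents. The approximation of each resolvent is computed once and then serves as a preconditioner for the next. The recursion is modeled on the directed Laplacian solver of Cohen et al. [8]. The combination of decreasing shifts with two-sided scaling follows Ahmadinejad et al. [2]. Both of those methods read the entries of the matrix.

**Theorem 3.1.** *Let $\Phi$ be completely positive with $\rho(\Phi)<1$. Let $\kappa\ge2$ be a given bound for $\|(I-\Phi)^{-1}\|$, and let $0<\theta<1$. After a randomized preprocessing with $(N(n,\kappa)/\theta)^{O(1)}$ evaluations of $\Phi$ and $\Phi^*$, the following holds with probability at least $1-\theta$. For every $H\in\mathcal H$ and $0<\xi\le1/2$, a matrix $Y$ with*

$$\|Y-(I-\Phi)^{-1}(H)\|\le\xi\|H\|$$

*can be computed with $N(n,\kappa)^{O(1)}\log(1/\xi)$ evaluations.*

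Proof. Let $U_*=(I-\Phi)^{-1}(I)$ and $r=1-1/\kappa$. Then $I\le U_*\le\kappa I$ and $\Phi(U_*)\le rU_*$, so $\|\Phi^i\|\le\kappa r^i$. Put

$$m=\Big\lceil\sqrt{\log_2\kappa/\log_2L}\,\Big\rceil,\qquad b=\kappa^{1/m},\qquad\lambda_j=b^{-j},$$

and define

$$\mathcal A_j=(r+\lambda_j)I-\Phi,\qquad G_j=\mathcal A_j^{-1},\qquad0\le j\le m.$$

The Neumann series shows that $G_j$ is completely positive, that $G_j(U_*)\le U_*/\lambda_j$, and that $\|G_j\|\le\kappa^2$. Also $|\mathcal A_j|\le2\sqrt n\,\kappa$ and $\mathcal A_m=I-\Phi$.

Let $\eta=(2n\kappa)^{-10}$. We will construct completely positive operators $F_j$ with $|F_j-G_j|\le\eta$. Each is given by a formula in $\Phi$ and explicitly known operators.

It is enough to find a linear operator $F$ with $|F-G_j|\le\eta'=\eta/(2n^2)$. Indeed, $\|J(F-G_j)\|_F\le n\eta'$, while the map $X\mapsto(\operatorname{tr}X)I$ has Choi matrix $I$ and norm $n$. So we may take

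$$F_j(X)=F(X)+n\eta'(\operatorname{tr}X)I.$$

For $j=0$, the first $O(L)$ terms of the Neumann series provide $F$.

Suppose that $F_j$ is available, and let $T=(\lambda_j-\lambda_{j+1})F_j$ and $g=1-1/(4b)$. Then

$$T(U_*)\le(1-1/b)U_*+\sqrt n\,\kappa\eta I\le g^2U_*.$$

Since $T^i(I)$ and $(T^*)^i(I)$ have the same trace, both are at most $n\kappa g^{2i}I$. With $i_*=\lceil4b\log(n\kappa)\rceil$, compute

$$U=\sum_{i<i_*}g^{-i}T^i(I),\qquad V=\sum_{i<i_*}g^{-i}(T^*)^i(I).$$

In each sum the first omitted term is at most $I$. Therefore

$$T(U)\le gU,\qquad T^*(V)\le gV,\qquad I\le U,V\le4n\kappa^2I.$$

We use $U$ and $V$ to make $T$ a contraction. Put

$$\Lambda=(U^{1/2}VU^{1/2})^{1/2},\qquad K=U^{1/2}\Lambda^{-1/2},\qquad\mathcal C(X)=KXK^*.$$

Then $\mathcal C(\Lambda)=U$, $\mathcal C^*(V)=\Lambda$, and $|\mathcal C|\,|\mathcal C^{-1}|\le\chi:=16n^2\kappa^4$. The operator $\tilde T=\mathcal C^{-1}T\mathcal C$ is completely positive, with $\tilde T(\Lambda)\le g\Lambda$ and $\tilde T^*(\Lambda)\le g\Lambda$. Hence $|\tilde T|^2=\rho(\tilde T^*\tilde T)\le g^2$.

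Apply Theorem 1.3 to $\tilde T$ with $\delta=\min\{1/(32b),\theta/m\}$. If it succeeds, the resulting $\hat T$ satisfies $|(I-\hat T)^{-1}|\le8b$. Define

$$M=F_j\,\mathcal C(I-\hat T)^{-1}\mathcal C^{-1},\qquad\mathcal E=I-\mathcal A_{j+1}M.$$

We have $\mathcal A_{j+1}F_j=I-T+\Delta$ with $\Delta=\mathcal A_j(F_j-G_j)$. The choice of $\eta$ gives $\chi|\Delta|\le1/(32b)$. Thus

$$|\mathcal C^{-1}\mathcal E\mathcal C|=\big|(\tilde T-\hat T-\mathcal C^{-1}\Delta\mathcal C)(I-\hat T)^{-1}\big|\le\tfrac12.$$

For a suitable $q=O(L)$, the operator $F=M\sum_{i<q}\mathcal E^i$ therefore satisfies

$$|F-G_{j+1}|=|G_{j+1}\mathcal E^q|\le\sqrt n\,\kappa^2\chi2^{-q}\le\eta'.$$

This completes the construction. All $m$ applications of Theorem 1.3 succeed with probability at least $1-\theta$.

Let $c_j$ be the number of evaluations needed to apply $F_j$ or $F_j^*$. Then $c_0=O(L)$ and $c_{j+1}\le q(c_j+1)$, so $c_j\le L^{O(m)}$. Constructing $F_{j+1}$ takes $(bL/\theta)^{O(1)}$ applications of $F_j$ and $F_j^*$. Since $b$, $m$ and $L^m$ are all at most $N(n,\kappa)$, the preprocessing bound follows.

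Finally, $|I-(I-\Phi)F_m|\le1/2$. So $O(L+\log(1/\xi))$ steps of iterative refinement with $F_m$ give the required $Y$. □

Taking $\Phi(X)=\operatorname{Diag}(P\operatorname{diag}X)$ gives a result for M-matrices.

**Corollary 3.2.** *Let $P$ be an entrywise nonnegative matrix of order $n$ with $\rho(P)<1$, and let $\kappa\ge2$ be a given bound for $\|(I-P)^{-1}\|_\infty$. Let $\theta$ and $\xi$ be as above. With probability at least $1-\theta$, the system $(I-P)x=v$ can be solved to accuracy $\xi\|v\|_\infty$ in the maximum norm using $(N(n,\kappa)/\theta)^{O(1)}\log(1/\xi)$ products with $P$ and $P^T$.*

## 4. Solution of the Riccati equation

It remains to reduce (1.1) to a small number of linear equations. Neither their number nor their conditioning may depend on $n$ or on $\mathcal R'_{X_+}$. We begin with a standard comparison.

**Lemma 4.1.** *Let $\Pi$ be positive and let $X,Y\in\mathcal H$.*

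1. *If $X$ is stabilizing, then $X-Y\ge\mathcal G_X(\mathcal R(Y)-\mathcal R(X))$.*
2. *If $X\ge Y$ and $\mathcal R(Y)-\mathcal R(X)$ is positive definite, then $X$ is stabilizing.*

Proof. We have

$$\mathcal R'_X(X-Y)=\mathcal R(X)-\mathcal R(Y)-(X-Y)D(X-Y)\le\mathcal R(X)-\mathcal R(Y). \tag{4.1}$$

Applying $\mathcal G_X$ gives item 1. For item 2, take the inner product with the matrix $V$ of Theorem 1.1. This gives $\beta\langle V,X-Y\rangle<0$, so $\beta<0$. □

The next lemma extends the Newton correction to a series that halves the residual exactly.

**Lemma 4.2.** *Let $\Pi$ be completely positive and let $\mathcal R(\hat X)\ge0$. Suppose that $X\ge\hat X$ and that $R=-\mathcal R(X)$ is positive definite. Define*

$$H_1=\mathcal G_X(R),\qquad H_j=\mathcal G_X\Big(\sum_{i=1}^{j-1}H_iDH_{j-i}\Big),\quad j\ge2. \tag{4.2}$$

*Then $H_j\ge0$, $\sum_jH_j\le X-\hat X$, and*

$$\mathcal R\Big(X-\sum_{j\ge1}2^{-j}H_j\Big)=\tfrac12\mathcal R(X).$$

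Proof. By Lemma 4.1, $X$ is stabilizing. For $s>0$, let $X(s)\ge\hat X$ be the maximal solution of (1.1) with $C$ replaced by $C+sR$. Item 1 of Lemma 4.1 gives $X\ge X(1)$, so $X(1)=X$.

Let $\tilde{\mathcal R}$ be the Riccati function with coefficients $A\otimes I$, $C\otimes I$, $D\otimes I$ and $\Pi\otimes\mathrm{id}$, where the second factor has arbitrary order. The operator $\Pi\otimes\mathrm{id}$ is positive because $\Pi$ is completely positive. For a positive definite matrix $Z$ with spectral decomposition $\sum z_iu_iu_i^*$, put $\mathbf X(Z)=\sum X(z_i)\otimes u_iu_i^*$. Then

$$\tilde{\mathcal R}(\mathbf X(Z))=-R\otimes Z,\qquad\mathbf X(Z)\ge\hat X\otimes I.$$

By item 2 of Lemma 4.1, $\mathbf X(Z)$ is stabilizing for $\tilde{\mathcal R}$. By item 1, $Z'\ge Z$ implies $\mathbf X(Z')\ge\mathbf X(Z)$. Hence $f(s)=v^*X(s)v$ is operator monotone on $(0,\infty)$ for every vector $v$.

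By Loewner's theorem (see [5, Chapter V]), such a function extends analytically to $\mathbb C\setminus(-\infty,0]$ and satisfies $(-1)^{j-1}f^{(j)}(s)\ge0$ for $j\ge1$ and $s>0$. Consequently

$$X(1-t)=X-Y(t),\qquad Y(t)=\sum_{j\ge1}t^jH_j,\qquad-1<t<1,$$

for some matrices $H_j\ge0$. The equation for $X(1-t)$ is equivalent to $Y(t)=\mathcal G_X(tR+Y(t)DY(t))$. Comparing coefficients gives (4.2). The other two assertions follow by letting $t\to1$ and by taking $t=1/2$. □

Proof of Theorem 1.2. Let $\kappa=\mu/\epsilon$. We first describe how to apply $\mathcal G_X$ when $X$ is stabilizing and $\|\mathcal G_X\|\le\kappa^{O(1)}$. The operator

$$-\mathcal L_X^{-1}(H)=\int_0^\infty e^{t(A-DX)^*}He^{t(A-DX)}\,dt$$

is known and completely positive. So $\Phi=-\mathcal L_X^{-1}\Pi$ is completely positive, and an evaluation of $\Phi$ or $\Phi^*$ costs one evaluation of $\Pi$ or $\Pi^*$. Moreover,

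$$\mathcal G_X=(I-\Phi)^{-1}(-\mathcal L_X^{-1}),\qquad(I-\Phi)^{-1}=I+\mathcal G_X\Pi,\qquad\|\mathcal L_X^{-1}\|\le\|\mathcal G_X\|.$$

Thus Theorem 3.1 applies, with a fixed power of $\kappa$ as the norm bound.

Define

$$X_1^\circ=X_0+\mathcal G_{X_0}(\mathcal R(X_0)+2I),\qquad R_1=-\mathcal R(X_1^\circ).$$

Item 1 of Lemma 4.1 gives $X_1^\circ\ge\hat X$, and (4.1) gives

$$R_1=2I+(X_1^\circ-X_0)D(X_1^\circ-X_0).$$

Both $\|X_1^\circ\|$ and $\|R_1\|$ are at most $\mu^{O(1)}$. So we can fix in advance an integer $k_*=O(\log\kappa)$ with $2^{1-k_*}(\|R_1\|+1)\le\epsilon$.

For $k=1,\dots,k_*$, we compute an approximation $X_k$ of $X_k^\circ$ such that

$$X_k\ge\hat X,\qquad\|X_k-X_k^\circ\|\le1,\qquad\|\mathcal R(X_k)-\mathcal R(X_k^\circ)\|\le2^{-k_*}. \tag{4.3}$$

The next target is $X_{k+1}^\circ=X_k-\sum_j2^{-j}H_j$, with $H_j$ given by (4.2) for $X=X_k$.

As long as (4.3) holds, Lemma 4.2 and induction give $\|\mathcal R(X_k)+2^{1-k}R_1\|\le2^{1-k_*}$. Hence

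$$2^{1-k}I\le-\mathcal R(X_k)\le2^{1-k}(\|R_1\|+1)I, \tag{4.4}$$

and Lemma 4.2 remains applicable. Both $X_k$ and $X_{k+1}^\circ$ lie between $\hat X$ and $X_1^\circ+kI$, and both have residual at most $-2^{-k}I$. If $X$ is either of these matrices, Lemma 4.1 shows that $X$ is stabilizing and

$$X-\hat X\ge2^{-k}\mathcal G_X(I)\ge2^{-k}\|\mathcal R'_X(I)\|^{-1}I.$$

The same holds for $X=X_1^\circ$. It follows that $\|\mathcal G_{X_k}\|\le\kappa^{O(1)}$ and $X_k^\circ-\hat X\ge\kappa^{-O(1)}I$, uniformly in $k\le k_*$. Therefore (4.3) is ensured by $\|X_k-X_k^\circ\|\le\kappa^{-c}$ for a suitable absolute constant $c$.

By Lemma 4.2, $\|H_j\|\le\kappa^{O(1)}$ for all $j$. So the series may be truncated after $j_*=O(\log\kappa)$ terms. In the recursion (4.2), errors of norm at most one in the earlier terms are magnified by a factor $\kappa^{O(1)}$ in each step. It is therefore enough to solve each linear equation to accuracy $\xi=\kappa^{-O(j_*)}$, for which $\log(1/\xi)=O(\log^2\kappa)$.

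Altogether we need $k_*$ preprocessings, each with failure probability $\theta/k_*$, and $O(\log^2\kappa)$ linear solves. Since $N(n,\kappa^{O(1)})\le N(n,\kappa)^{O(1)}$, the number of evaluations is as stated. The output $X_{k_*}$ is stabilizing, and its residual lies between $-\epsilon I$ and $0$ by (4.4). Item 1 of Lemma 4.1 gives $X_{k_*}\ge X_+$. □

**Remark 4.3.** The output $X$ is the exact maximal solution of an equation whose constant term differs from $C$ by at most $\epsilon$ in norm. If $X_+$ is stabilizing, Lemma 4.1 also gives $\|X-X_+\|\le\epsilon\|\mathcal G_{X_+}\|$.

## 5. A lower bound for coordinate-free iterations

We conclude by showing that the usual accelerations of (1.2) cannot achieve the bound of Theorem 1.2.

**Definition 5.1.** A deterministic method is *coordinate-free* if the following holds for every unitary matrix $U$. When $A,C,D,X_0$ and all values received so far are conjugated by $U$, the next argument of $\Pi$ or $\Pi^*$, or the final output, is also conjugated by $U$.

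This class contains (1.2) and the fixed-point iteration with deterministic Riccati solves. It also contains their Anderson accelerations and Newton's method with GMRES as the inner solver, provided that inner products, starting values and stopping tests are chosen in a unitarily invariant way.

**Theorem 5.2.** *Index the coordinates modulo $n$, and let*

$$A=-\tfrac12I,\qquad C=e_0e_0^*,\qquad D=X_0=I,\qquad\Pi(X)=BXB^*,\qquad Be_j=e_{j+1}.$$

*The assumptions of Theorem* 1.2 *hold with $\hat X=0$ and $\mu=2$. If a coordinate-free method makes $k\le(n-3)/2$ evaluations and returns $X\ge0$, then*

$$\|\mathcal R(X)\|\ge(2k+4)^{-2}.$$

Proof. The first assertion follows from $\mathcal R(0)=C$ and $\mathcal R'_{X_0}=-3I+\Pi$.

Let $\mathcal D_i$ be the space of real diagonal matrices whose diagonal is constant outside $\{-i,\dots,i\}$. These are exactly the Hermitian matrices fixed by all unitary matrices that are diagonal on those coordinates and arbitrary on the others. Hence, if the data and all values received belong to $\mathcal D_i$, so does the next argument or the output. The data belong to $\mathcal D_0$, and $\Pi$ and $\Pi^*$ map $\mathcal D_i$ into $\mathcal D_{i+1}$. Therefore $X=\operatorname{Diag}(x_j)\in\mathcal D_k$.

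The diagonal entries of $\mathcal R(X)$ are

$$x_{j-1}-x_j-x_j^2+\delta_{j0}.$$

Suppose that $\|\mathcal R(X)\|<(2k+4)^{-2}$, and put $a_j=1/(2j+2)$. From $x_0+x_0^2\ge3/4$ we get $x_0\ge a_0$. If $1\le j\le k+1$ and $x_{j-1}\ge a_{j-1}$, then

$$x_j+x_j^2\ge a_{j-1}-a_j^2\ge a_j+a_j^2,$$

so $x_j\ge a_j$. Thus $x_{k+1}\ge1/(2k+4)$. But $x_{k+2}=x_{k+1}$, so the entry of $\mathcal R(X)$ with index $k+2$ equals $-x_{k+1}^2$. This is a contradiction. □

For $\epsilon=n^{-2}$, coordinate-free methods thus need at least $n/2-2$ evaluations in the worst case, while the method of Theorem 1.2 needs $n^{o(1)}$ for fixed $\mu$ and $\theta$. We do not know whether the dependence on $\mu/\epsilon$ can be made polylogarithmic, or whether Theorem 1.2 extends to all positive $\Pi$.

## References

[1] Aaronson, S., Chen, X., Hazan, E., Kale, S., Nayak, A., Online learning of quantum states, *Advances in Neural Information Processing Systems* **31** (2018).

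[2] Ahmadinejad, A., Jambulapati, A., Saberi, A., Sidford, A., Perron-Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications, *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2019.

[3] Aubrun, G., Szarek, S. J., *Alice and Bob Meet Banach*, American Mathematical Society, Providence, 2017.

[4] Ball, K., Carlen, E. A., Lieb, E. H., Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* **115** (1994), 463-482.

[5] Bhatia, R., *Matrix Analysis*, Springer, New York, 1997.

[6] Boucheron, S., Lugosi, G., Massart, P., *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[7] Cadilhac, L., Majorization, interpolation and noncommutative Khinchin inequalities, *Studia Math.* **258** (2021), 1-26.

[8] Cohen, M. B., Kelner, J., Peebles, J., Peng, R., Rao, A. B., Sidford, A., Vladu, A., Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs, *Proc. ACM Symposium on Theory of Computing*, 2017.

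[9] Damm, T., Direct methods and ADI-preconditioned Krylov subspace methods for generalized Lyapunov equations, *Numer. Linear Algebra Appl.* **15** (2008), 853-871.

[10] Damm, T., Hinrichsen, D., Newton's method for a rational matrix equation occurring in stochastic control, *Linear Algebra Appl.* **332-334** (2001), 81-109.

[11] Dereziński, M., Epperly, E. N., Meyer, R. A., The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[12] Guo, C.-H., Iterative solution of a matrix Riccati equation arising in stochastic control, *Oper. Theory Adv. Appl.* **130** (2001), 209-221.

[13] Guo, Z.-C., Liang, X., Stochastic algebraic Riccati equations are almost as easy as deterministic ones theoretically, arXiv:2207.11220, 2022.

[14] Huang, T.-M., Kuo, Y.-C., Li, R.-C., Lin, W.-W., Numerical solutions for stochastic continuous-time algebraic Riccati equations, arXiv:2401.11774, 2024.

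[15] Jambulapati, A., Li, J., Musco, C., Shiragur, K., Sidford, A., Tian, K., Structured semidefinite programming for recovering structured preconditioners, *Advances in Neural Information Processing Systems* **36** (2023).

[16] Pisier, G., Grothendieck's theorem, past and present, *Bull. Amer. Math. Soc.* **49** (2012), 237-323.

[17] Watrous, J., *The Theory of Quantum Information*, Cambridge University Press, Cambridge, 2018.

[18] Wonham, W. M., On a matrix Riccati equation of stochastic control, *SIAM J. Control* **6** (1968), 681-697.

2020 Mathematics Subject Classification. Primary 65F45, 65Y20; Secondary 15A24, 47B65, 68W20, 93E20
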